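# Implicit Bias of Polyak and Line-Search Step Sizes in Arbitrary Norms: Rigidity, Collapse and Reversal

Claude

*Autonomous unpublished manuscript*

## Abstract

On separable data, gradient descent with Polyak or line-search step sizes converges to the max-margin classifier, and steepest descent with small step sizes maximizes the margin in every norm. Whether the two can be combined, as in tuning-free sign descent or spectral descent, was left open. We settle this question for the exponential loss and every norm in dimension at least three. Steepest descent with either step size, for any value of its parameter, maximizes the margin on all separable datasets if and only if the norm comes from an inner product. The failure is severe however close the norm is to a Euclidean one. In every non-Euclidean norm, the Polyak step size can drive the predictor to the *negative* of a max-margin classifier, so that every training point is misclassified. For $\ell_p$ norms ($1<p<\infty$, $p\ne2$) and the spectral norm, this happens from an open set of initializations. In dimension at least four, the fraction of the maximum margin that line-search guarantees tends to zero with the Armijo constant. We also give counterexamples for the logistic loss that survive perturbations of the data. Finally, in every non-Euclidean norm, the Polyak step size diverges on some smooth strongly convex function.

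## 1. Introduction

Steepest descent (SD) with respect to a norm $\|\cdot\|$, with dual norm $\|\cdot\|_*$, is the iteration

$$\theta_{t+1}=\theta_t+\eta_t\|\nabla f(\theta_t)\|_*\,u_t,\qquad u_t\in\arg\max_{\|u\|\le1}\langle-\nabla f(\theta_t),u\rangle.\tag{1}$$

It gives gradient descent (GD) for the $\ell_2$ norm, sign descent for $\ell_\infty$, greedy coordinate descent for $\ell_1$, and momentum-free Muon for the spectral norm [2]. Armijo line-search [1] and the Polyak step size [16] choose $\eta_t$ without any smoothness constant. Both are defined in every norm, and Polyak-type steps have already been combined with Muon [3].

Fan et al. [5] proved that GD with these step sizes, capped at $1/f(\theta_t)$, maximizes the $\ell_2$ margin on separable data. They observed experimentally that line-search is insensitive to raising the cap, and they proposed steepest descent as a future direction. Three considerations suggest that the extension should succeed:

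1. With sufficiently small steps, SD maximizes the margin in every norm [8]. This is a standard explanation of how the choice of optimizer affects generalization.
2. When the squared norm is strongly convex, steps proportional to $1/f(\theta_t)$ do so at the same fast rate as for GD [24].
3. The classical counterexample, AdaBoost [20], involves a polyhedral norm and an exact line search. One might expect a smooth norm, or a conservative step-size parameter, to remove the problem.

We therefore ask:

*In **which norms** do **line-search** and **Polyak step sizes** preserve the max-margin bias of steepest descent?*

Our contributions are as follows. The dimension is at least three throughout, and the first three items concern the exponential loss.

1. **Rigidity.** Either step size maximizes the margin on all separable datasets if and only if the norm is Euclidean (Theorem 3). We make no regularity assumption on the norm.
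2. **Reversal.** In every non-Euclidean norm, the Polyak step size can select the negative of a max-margin classifier, however much it is scaled down (Theorem 5).
3. **Collapse.** In every non-Euclidean norm in dimension at least four, line-search with a small Armijo constant can attain an arbitrarily small fraction of the maximum margin (Theorem 6).
4. **Other losses.** For $\ell_p$ and Schatten norms, margin maximization fails for the logistic loss on open sets of datasets and initializations (Theorem 7). In every non-Euclidean norm, the Polyak step size can diverge on a smooth strongly convex function (Theorem 13).

## 2. Preliminaries

**Related Works** The max-margin bias of GD is due to Soudry et al. [21], and Ji and Telgarsky [9] obtained fast rates with loss-normalized steps. For GD with line-search and Polyak steps, the loss was analyzed in [23] and the margin in [5]. Margin maximization by SD is known for small, decaying or loss-normalized steps [6, 8, 14, 24].

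For the $\ell_1$ norm, Rudin et al. [20] showed through periodic orbits that AdaBoost can miss the maximum margin. We take the idea of using periodic orbits from that work. Telgarsky [22] showed, also for $\ell_1$, that a line search with sufficient-decrease constant $c$ retains a fraction $c$ of the margin. Sign descent and Muon can fail on non-smooth convex functions [11, 15], Fejér monotonicity can fail in non-Euclidean norms [17], and the bias of Adam depends on its learning-rate schedule [7]. These counterexamples concern particular geometries. We treat all norms at once, using Kakutani's characterization of Euclidean spaces [10].

**Setup** Fix a norm on $\mathbb R^d$ with $d\ge3$, and write $N=\|\cdot\|_*$. The norm is *Euclidean* if it is induced by an inner product. We absorb the labels into the features $x_1,\dots,x_n$, which may repeat. The losses and the normalized margin are

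$$f_{\exp}(\theta)=\frac1n\sum_ie^{-\langle x_i,\theta\rangle},\qquad f_{\log}(\theta)=\frac1n\sum_i\ln\big(1+e^{-\langle x_i,\theta\rangle}\big),\qquad\tilde\gamma(\theta)=\min_i\frac{\langle x_i,\theta\rangle}{\|\theta\|}.$$

The data are separable if $\gamma:=\max_{\theta\ne0}\tilde\gamma(\theta)>0$. In that case the minimax theorem gives

$$\gamma=\min\{N(g):g\in\operatorname{conv}(x_1,\dots,x_n)\}.\tag{2}$$

For a subspace $V$, we write $\theta|_V\in V^*$ for the functional $\langle\cdot,\theta\rangle$ on $(V,N)$.

**Adaptive Step Sizes** We study (1) with the two rules

- `SD-LS`, with $c\in(0,1)$: $\eta_t$ is the largest number such that $f(\theta_{t+1})\le f(\theta_t)-c\,\eta_t\|\nabla f(\theta_t)\|_*^2$;
- `SD-Polyak`, with $c>0$: $\eta_t=f(\theta_t)/(c\|\nabla f(\theta_t)\|_*^2)$.

Both are invariant under $(x_i,\theta)\mapsto(x_i/R,R\theta)$. Every example below can therefore be rescaled so that $N(x_i)\le1$.

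Call $(g,v)$ a *pair* if $\langle g,v\rangle=N(g)\|v\|=1$. The pair is *regular* if $N$ is differentiable at $g$, in which case $v=\nabla\ln N(g)$ is determined by $g$. It is *extreme* if $v/\|v\|$ is an extreme point of the unit ball. With $g(\theta):=-\nabla\ln f(\theta)$, both algorithms take the form

$$\theta_{t+1}=\theta_t+\sigma v,\qquad(g(\theta_t),v)\text{ a pair}.\tag{3}$$

`SD-Polyak` uses $\sigma=1/c$. `SD-LS` uses the largest $\sigma$ with $f(\theta_t+\sigma v)\le(1-c\sigma)f(\theta_t)$.

**Cycle Framework for Margin Analysis** Take $k\in\{2,3\}$ pairs $(g_i,v_i)_{0\le i<k}$, and set

$$z_i=\sum_{j<i}v_j,\qquad w=z_k,\qquad A=\operatorname{aff}(g_0,\dots,g_{k-1}),\qquad W=A-A.$$

The pairs are *balanced with drift* $\lambda$ if $\langle g_i,w\rangle=\lambda$ for all $i$. Their *Gram matrix* is $G=(\langle g_i,v_j\rangle)_{ij}$. If $Ga=\lambda a$ for a positive vector $a$, then the rescaled pairs $(g_i/a_i,a_iv_i)$ are balanced with drift $\lambda$. We call this rescaling *balancing*.

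The following lemma, proved in App. C, turns balanced pairs into trajectories.

**Lemma 1** *Let the pairs be regular and balanced with drift $\lambda$, and let $b\in A$. Assume that*

- *(C1) the map $r\mapsto(\langle r,v_j\rangle)_{0\le j\le k-2}$ is a bijection from $W$ to $\mathbb R^{k-1}$;*
- *(C2) $\langle g_i-b,z_j-z_i\rangle>0$ for all distinct $i,j<k$.*

*Then there is a dataset contained in $A$ on which `SD-Polyak`, applied to $f_{\exp}$ from $\theta_0=0$, satisfies*

$$\theta_{km+i}=\sigma(mw+z_i)\qquad(m\ge0,\ 0\le i<k)\tag{4}$$

*for some $\sigma>0$. The same holds for `SD-LS` if $\langle b,v_i\rangle=\lambda/k>c$ for all $i$.*

Along (4) the steepest direction is always unique. If $w\ne0$, then $\tilde\gamma(\theta_t)\to\lambda/\|w\|$.

## 3. Margin Convergence Results

**Exponential Loss** Suppose that the iterates alternate between two nearby gradients. In a Euclidean norm, the sum of the two steps is the shortest vector that has the same effect on both gradients. No other norm has this property. Lemmas 2 and 4 are proved in App. B, and Theorems 3, 5 and 6 in App. C.

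**Lemma 2** *Let the norm be non-Euclidean and let $\delta\in(0,1)$. There are regular pairs $(g_0,v_0),(g_1,v_1)$ and a vector $w'$ such that*

$$\langle g_0,v_1\rangle=\langle g_1,v_0\rangle=\rho\in(1-\delta,1),\qquad\langle g_0,w'\rangle=\langle g_1,w'\rangle=1+\rho,\qquad\|w'\|<\|v_0+v_1\|.$$

Lemmas 1 and 2 lead to the following characterization.

**Theorem 3 (Rigidity)** *Fix `SD-LS` with any $c\in(0,1)$, or `SD-Polyak` with any $c>0$, applied to $f_{\exp}$. The following are equivalent.*

1. *The norm is Euclidean.*
2. *For every separable dataset and every $\theta_0$, we have $\tilde\gamma(\theta_t)\to\gamma$.*
3. *For every separable dataset and $\theta_0=0$, we have $\limsup_t\tilde\gamma(\theta_t)=\gamma$.*

Cycles of length three cause a much larger failure. In a non-Euclidean norm, three steps can have a nonzero sum on which all three gradients vanish.

**Lemma 4** *Let the norm be non-Euclidean. There are a three-dimensional subspace $V$, extreme pairs $(g_i,v_i)_{0\le i\le2}$ with $g_i\in V$, and $\mu\in[\frac12,1]$ such that*

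$$G=K:=\begin{pmatrix}1&0&-1\\0&1&-1\\\mu-1&-\mu&1\end{pmatrix},\qquad(1-\mu)g_0+\mu g_1+g_2=0,\qquad w|_V\ne0.$$

*Moreover, every pair $(g_2,v)$ satisfies $v|_V=v_2|_V$.*

A small perturbation of $g_2$ now decides whether the displacement $w$ increases or decreases the margins. The Polyak step size never tests for descent, so it follows $w$ in either case.

Call the norm *curved* if there is a three-dimensional subspace $V$ such that $N|_V$ is non-Euclidean and, on a dense open subset of $V$, is $C^2$ with a Hessian of rank two. The $\ell_p$ norms with $1<p<\infty$ and $p\ne2$ are curved, as one sees by using three coordinates. So are the corresponding Schatten norms on matrices of size at least $3\times3$, by using diagonal matrices. The spectral norm on matrices of size at least $4\times2$ is also curved: the matrix with columns $(h_1,h_2,h_3,0)^\top$ and $(0,0,0,h_3)^\top$ has nuclear norm $\|h\|_2+|h_3|$.

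**Theorem 5 (Reversal)** *Let the norm be non-Euclidean and let $c>0$. There are a separable dataset, a unit vector $u^\star$ with $\tilde\gamma(u^\star)=\gamma$, and $\kappa>0$ such that `SD-Polyak`, applied to $f_{\exp}$ from $\theta_0=0$, satisfies*

$$\langle x,\theta_t\rangle=-\kappa t\,\langle x,u^\star\rangle+O(1)\quad\text{for every }x\text{ in the span of the data}.$$

*Thus the loss grows exponentially, and eventually every training point is misclassified. For $d=3$, we have $\theta_t/\|\theta_t\|\to-u^\star$. If the norm is curved, the dataset can be chosen so that these conclusions hold for all $\theta_0$ in a neighborhood of $0$.*

Line-search cannot reverse the classifier, because it always retains margin $c\gamma$ (Lemma 9). However, $c$ is commonly set to a very small value, such as $10^{-4}$ [23]. No fixed fraction of the margin survives as $c\to0$.

**Theorem 6 (Collapse)** *Let $d\ge4$ and let the norm be non-Euclidean. For every $\epsilon>0$ there is $c_0>0$ with the following property. For every $c\in(0,c_0)$, there is a separable dataset on which `SD-LS`, applied to $f_{\exp}$ from $\theta_0=0$, has $\lim_t\tilde\gamma(\theta_t)\le\epsilon\gamma$.*

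**Logistic Loss** The exact periodicity in (4) is special to the exponential loss. For the standard norms, we replace it by an oscillation that survives perturbations of the loss and of the data. The proof is in App. D.

**Theorem 7** *Consider the $\ell_p$ norm on $\mathbb R^d$ or the Schatten-$p$ norm on $\mathbb R^{d\times d}$, where $p\ne2$. Let $f\in\{f_{\log},f_{\exp}\}$ and $n=2$. In each case below, the conclusion holds on a nonempty open set of triples $(x_1,x_2,\theta_0)$ with separable data.*

- *(a) For $1<p<\infty$, either algorithm and any admissible $c$: $\limsup_t\tilde\gamma(\theta_t)<\gamma$.*
- *(b) For $p\in\{1,\infty\}$, `SD-LS` with any $c\in(0,1)$, and any $c'>c$: $\limsup_t\tilde\gamma(\theta_t)\le c'\gamma$.*

**Remark 8** *Along the counterexamples above, $\eta_tf(\theta_t)$ is bounded. They are therefore unchanged by a cap $\eta^t_{\max}=\eta/f(\theta_t)$ once $\eta$ is large enough, depending on the example. Insensitivity to the search initialization, observed for GD in [5], is thus a Euclidean phenomenon. App. E shows that the divergence of `SD-Polyak` persists when the objective is smooth and strongly convex.*

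## 4. Conclusion

In dimension at least three, line-search and Polyak step sizes preserve the max-margin bias of steepest descent exactly in Euclidean norms. In every other norm, the Polyak step size can reverse the classifier. These are worst-case statements, and the classification results for arbitrary norms concern the exponential loss. The logistic loss in arbitrary norms, the case $d=2$, and the effect of momentum are not settled here.

## Appendix A. Auxiliary Lemmas

We use the following classical facts about finite-dimensional normed spaces.

- **(F1)** A norm is differentiable almost everywhere. Every extreme point of $\partial N(g)$ is a limit of gradients at points tending to $g$ [19, Theorems 25.5 and 25.6]. Hence every extreme pair is a limit of regular pairs.
- **(F2)** The map $\partial N$ is upper semicontinuous. As $s\downarrow0$, every limit point of elements of $\partial N(g+s\xi)$ maximizes $\langle\xi,\cdot\rangle$ on $\partial N(g)$ [19, Theorems 24.4 and 24.6].
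- **(F3)** The exposed points of a convex body are dense among its extreme points [19, Theorem 18.6].
- **(F4)** A three-dimensional normed space is Euclidean if every plane through the origin is the range of a linear projection of norm one [10].
- **(F5)** The directions of line segments in the boundary of a convex body in $\mathbb R^3$ form a null set [4].

For either loss, the function $\sigma\mapsto f(\theta+\sigma v)-(1-c\sigma)f(\theta)$ is convex. It vanishes at $0$ with negative derivative and is positive at $1/c$. It therefore has exactly one positive zero, which lies in $(0,1/c)$ and is the step chosen by `SD-LS`.

The last claim of the next lemma follows the argument of Telgarsky [22].

**Lemma 9** *Let $f=f_{\exp}$ on separable data with $N(x_i)\le1$. Then $\gamma\le N(g(\theta))\le1$ for all $\theta$. The steps of `SD-LS` satisfy $\sigma_t\ge(1-c)N(g(\theta_t))^2$, and $\liminf_t\tilde\gamma(\theta_t)\ge c\gamma$.*

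**Proof** The vector $g(\theta)$ is a convex combination of the data, so (2) gives the first claim.

The second derivative of $\ln f$ along $v$ is a variance of the numbers $\langle x_i,v\rangle$, and is at most $\|v\|^2=N(g)^{-2}$. Take $\sigma=(1-c)N(g)^2$ and $s=\sigma(1+c)/2\le1-c$. Then

$$\frac{f(\theta+\sigma v)}{f(\theta)}\le e^{-s}\le1-s\Big(1-\frac s2\Big)\le1-\frac{(1+c)^2}4\sigma\le1-c\sigma.$$

This proves the step bound, so $S_t:=\sum_{j<t}\sigma_j\to\infty$. Finally,

$$\min_i\langle x_i,\theta_t\rangle\ge-\ln(nf(\theta_t))\ge cS_t-O(1),\qquad\|\theta_t\|\le S_t/\gamma+O(1).\qquad\blacksquare$$

Now suppose that the norm is non-Euclidean. The parallelogram law fails for $N$, so we can fix a three-dimensional subspace $V$ on which $N$ is non-Euclidean. A *plane* will mean a two-dimensional subspace $P\subset V$. It is *good* if every $y\in P^*$ has a unique extension $L(y)\in V^*$ of the same norm.

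**Lemma 10** *Good planes are dense. For a good plane, $L$ is continuous, satisfies $L(sy)=sL(y)$ for all real $s$, and is linear on the cone over any segment in the unit circle of $P^*$. For some good plane, $L$ is not linear.*

**Proof** Norm-preserving extensions exist by Hahn–Banach. Two distinct ones span a segment on a sphere of $V^*$ parallel to the annihilator of $P$. By (F5), almost every plane is good.

Uniqueness gives homogeneity and a closed graph. Since $L$ is locally bounded, it is continuous. If $y_0$, $y_1$ and a convex combination of them have norm one, then the same combination of $L(y_0)$ and $L(y_1)$ is an extension of norm at most one. This gives linearity over segments.

By compactness, the ranges of rank-two projections of norm one form a closed set of planes. Its complement is nonempty by (F4), so it contains a good plane $P$. If $L$ were linear for this plane, its adjoint would be a projection of norm one from $V$ onto $P$. ■

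Restriction maps the unit ball of $\mathbb R^d$ onto that of $P^*$. Every extreme point $y$ of the latter is therefore the restriction of an extreme point $u$ of the former. We call $u$ an *extreme lift* of $y$. If $P$ is good, then $u|_V=L(y)$.

## Appendix B. Geometric Lemmas

Here "extreme" and "exposed" points of $P^*$ refer to its unit ball. A unit vector $h\in P$ *norms* a unit vector $y\in P^*$ if $\langle h,y\rangle=1$.

**Proof of Lemma 2** Suppose that the lemma fails for some $\delta$. We show that $L$ is linear for every good plane, contradicting Lemma 10.

*Step 1: local linearity.* Let $P$ be good. Let $y_0\ne y_1$ be extreme points normed by $h_0,h_1$, and suppose that

$$\alpha:=\langle h_0,y_1\rangle>1-\delta,\qquad\beta:=\langle h_1,y_0\rangle>1-\delta.\tag{5}$$

We claim that $L$ is linear on $\operatorname{cone}(y_0,y_1)$. We first show that

$$L(\sqrt\alpha\,y_0+\sqrt\beta\,y_1)=\sqrt\alpha\,L(y_0)+\sqrt\beta\,L(y_1).\tag{6}$$

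If $\alpha=1$ or $\beta=1$, the segment $[y_0,y_1]$ lies in the unit circle and Lemma 10 applies. Otherwise take extreme lifts $u_0,u_1$. The pairs $(h_0/\sqrt\alpha,\sqrt\alpha\,u_0)$ and $(h_1/\sqrt\beta,\sqrt\beta\,u_1)$ are balanced, with off-diagonal Gram entries $\rho=\sqrt{\alpha\beta}\in(1-\delta,1)$. In particular, $h_0$ and $h_1$ span $P$.

Put $w=\sqrt\alpha\,u_0+\sqrt\beta\,u_1$. If $\|w\|>\|w|_P\|$, then a shorter vector agrees with $w$ on $h_0$ and $h_1$. Since $h_0,h_1$ are independent, this persists when we pass to nearby regular pairs by (F1) and balance them. The lemma would then hold. Hence $\|w\|=\|w|_P\|$, so $w|_V$ is a norm-preserving extension of $w|_P$. This proves (6).

Next, any two extreme points in $\operatorname{cone}(y_0,y_1)$ also satisfy (5), for suitable norming vectors. As a direction moves from $h_0$ to $h_1$, the points it norms sweep out a connected subset of the circle. This subset contains $y_0$ and $y_1$ and misses $-y_0$. Thus every unit vector in $\operatorname{cone}(y_0,y_1)$ is normed by a vector in $\operatorname{cone}(h_0,h_1)$. A unit vector in either cone has coefficients summing to at least one. Hence $\langle h,y\rangle>1-\delta$ for all unit vectors $h$ and $y$ in the two cones.

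Let $\zeta$ span the annihilator of $P$ in $V^*$. For $\tau\in[0,1]$, put $y(\tau)=(1-\tau)y_0+\tau y_1$ and write

$$L(y(\tau))=(1-\tau)L(y_0)+\tau L(y_1)+\phi(\tau)\zeta.$$

The function $\phi$ is continuous and vanishes at $0$ and $1$. Suppose that it is not identically zero. After changing the sign of $\zeta$ if necessary, it is positive somewhere, and there it exceeds its convex envelope. Let $(\tau_-,\tau_+)$ be a component of the set where it exceeds the envelope. There is then an affine function $\ell\le\phi$ on $[0,1]$, with equality at $\tau_\pm$ and strict inequality between them.

Both $y(\tau_-)$ and $y(\tau_+)$ are multiples of extreme points. Otherwise, by Lemma 10, the nonnegative function $\phi-\ell$ would be affine around one of these interior zeros, and so would vanish near it. Applying (6) to these two extreme points gives a zero of $\phi-\ell$ in $(\tau_-,\tau_+)$. This contradiction proves the claim.

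*Step 2: dependence of subgradients.* Write $J=\partial(N|_V)$. We obtain the following property.

> (D) If $h_0,h_1,h_2\in V$ are linearly dependent unit vectors at pairwise distances less than $\delta$, then one can choose linearly dependent elements of $J(h_0),J(h_1),J(h_2)$.

If the vectors lie in a good plane, choose extreme points $y_i$ normed by $h_i$. Then $\langle h_i,y_j\rangle>1-\delta$ for all $i,j$. The $y_i$ lie in an open half-plane, so one of them belongs to the cone of the other two. By Step 1, the elements $L(y_i)\in J(h_i)$ are dependent. The general case follows from the density of good planes and (F2). Below we apply (D) to vectors after normalizing them, which does not change $J$.

*Step 3: $J$ is single-valued away from zero.* Suppose that $N(g)=1$ and $F=J(g)$ has more than one point. Choose $h\in V$ with a unique maximizer $u_+$ and a unique minimizer $u_-$ on $F$. These points are distinct and $\langle g,u_\pm\rangle=1$, so they are independent. Choose a unit vector $\xi\in V$ that annihilates both.

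Apply (D) to $g+s(\tau\xi+h)$, $g+s(\tau\xi-h)$ and $g+s\tau\xi$. Let $s\downarrow0$ and then $\tau\downarrow0$. By (F2), some maximizer of $\xi$ on $F$ lies in $\operatorname{span}(u_+,u_-)$. The same holds for $-\xi$. Hence $\xi$ vanishes on $F$, and $F=[u_-,u_+]$.

For almost every $r\in V$ with $N(r)<\delta/4$, the set $J(g+r)$ is a singleton and $\langle r,u_+-u_-\rangle\ne0$. Apply (D) to $g+sr$, $g-sr$ and $g+r$, and let $s\downarrow0$. We find that $J(g+r)\subset\operatorname{span}(u_+,u_-)$.

The derivative of $N|_V$ along $\xi$ thus vanishes almost everywhere in the ball of radius $\delta/4$ around $g$. Since $N$ is Lipschitz, it is constant along $\xi$ in that ball. Consequently $g'=g+\delta\xi/8$ satisfies $N(g')=1$ and $J(g')=F$. Repeating the argument gives $N(g+m\delta\xi/8)=1$ for every integer $m\ge0$, which is impossible.

*Step 4: conclusion.* Let $P$ be good. By Step 3, $N|_P$ is differentiable away from zero, so every unit vector of $P^*$ is extreme. Condition (5) holds whenever $\|y_0-y_1\|<\delta$. By Step 1, $L$ is linear on every sufficiently narrow cone. Linear maps that agree on an open cone coincide, so $L$ is linear. ■

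**Proof of Lemma 4** Take a good plane $P$ for which $L$ is not linear. Choose extreme points $y_0,y_1$ that maximize $|\det(y_0,y_1)|$ over the unit ball of $P^*$. This is Auerbach's construction: by maximality, the dual basis $h_0,h_1\in P$ consists of unit vectors.

Let $L_0$ be the linear map that agrees with $L$ at $y_0$ and $y_1$. If $L=L_0$ at all exposed points, then $L=L_0$ everywhere, by (F3) and Lemma 10. So there is an exposed point $y_2$ with $L(y_2)\ne L_0(y_2)$. Let $h_2$ be a unit vector that norms $y_2$ and no other point.

The point $y_2$ is not a multiple of $y_0$ or $y_1$. After changing the signs of the basis vectors, we have $y_2=-a_0y_0-a_1y_1$ with $a_0,a_1\in(0,1]$. Put $\mu=-a_1\langle h_2,y_1\rangle\le1$, so that $1-\mu=-a_0\langle h_2,y_0\rangle$. Exchanging the indices $0$ and $1$ if necessary gives $\mu\in[\frac12,1]$.

Set $a_2=1$, $g_i=h_i/a_i$ and $v_i=a_iu_i$, where $u_i$ is an extreme lift of $y_i$. The Gram matrix is $K$. The vector $(1-\mu)g_0+\mu g_1+g_2\in P$ annihilates $y_0$ and $y_1$, so it is zero. Also $w|_V=L(y_2)-L_0(y_2)\ne0$. Finally, if $(g_2,v)$ is a pair, then $\|v\|=1$ and $v|_P=y_2$, so $v|_V=L(y_2)$. ■

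## Appendix C. Main Proofs

**Proof of Lemma 1** For `SD-Polyak`, let $\sigma=1/c$. For `SD-LS`, let $\sigma$ be the positive solution of $e^{-\sigma\lambda/k}=1-c\sigma$, which exists because $\lambda/k>c$. Put $\theta_i=\sigma z_i$. We construct data in $A$ such that

$$f(\theta_i)=e^{-\langle b,\theta_i\rangle},\qquad g(\theta_i)=g_i\qquad(0\le i<k).\tag{7}$$

Let $\pi=(x,r_0,\dots,r_{k-1})\in A\times W^k$ range over a small closed ball around $\pi^*=(b,g_0-b,\dots,g_{k-1}-b)$. By (C2), we may assume that $\langle r_i,\theta_j-\theta_i\rangle\ge\delta>0$ for $j\ne i$ throughout the ball. In particular, $\langle r_i,\theta_i\rangle\le-\delta$ for $i\ge1$, while $\theta_0=0$. Define $M_i>0$ by

$$M_ie^{-M_i\langle r_i,\theta_i\rangle}=n-k.$$

As $n\to\infty$, we have $M_i\to\infty$ uniformly. Implicit differentiation gives $\partial M_i/\partial r_i=O(M_i)$.

The dataset consists of $n-k$ copies of $x$ and the $k$ points $x+M_ir_i$. Its loss is

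$$f(\theta)=\frac{n-k}n\,e^{-\langle x,\theta\rangle}\Big(1+\sum_{i<k}\frac1{M_i}e^{-M_i\langle r_i,\theta-\theta_i\rangle}\Big).\tag{8}$$

At $\theta_i$, the $i$-th summand has value $1/M_i$ and gradient $-r_i$. At $\theta_j$ with $j\ne i$, its value, its first two derivatives in $\theta$, and their derivatives in $\pi$ are bounded by a power of $M_i$ times $e^{-\delta M_i}$. Therefore the map

$$\Phi_n(\pi)=\big((-\ln f(\theta_i))_{1\le i<k},\,(g(\theta_i))_{0\le i<k}\big)\in\mathbb R^{k-1}\times A^k$$

converges in $C^1$ to $\pi\mapsto\big((\langle x,\theta_i\rangle)_{1\le i<k},(x+r_i)_{0\le i<k}\big)$. By (C1), the limit is an affine bijection. For large $n$, the inverse function theorem gives $\pi_n\to\pi^*$ such that (7) holds and $D\Phi_n(\pi_n)$ is invertible. The condition $f(\theta_0)=1$ is automatic.

All data lie in $A$, so $f(\theta+\sigma w)=e^{-\sigma\lambda}f(\theta)$ for every $\theta$. Together with (3) and (7), this proves (4) for `SD-Polyak`. For `SD-LS`, each step in (4) multiplies the loss by $e^{-\sigma\lambda/k}=1-c\sigma$. By the uniqueness noted in App. A, the line search selects exactly $\sigma$. ■

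**Proof of Theorem 3** The implication 2 ⇒ 3 is immediate.

*3 ⇒ 1.* Suppose that the norm is non-Euclidean. Apply Lemma 2, with $\delta=1-c$ for `SD-LS` and $\delta=1/2$ for `SD-Polyak`. The two pairs are balanced with drift $\lambda=1+\rho$. Condition (C1) holds because $\langle g_0-g_1,v_0\rangle=1-\rho\ne0$. For $b=(g_0+g_1)/2$, both quantities in (C2) equal $(1-\rho)/2$. Also $\langle b,v_i\rangle=\lambda/2$, which exceeds $c$ in the line-search case. Lemma 1 gives a separable dataset with

$$\lim_t\tilde\gamma(\theta_t)=\frac{1+\rho}{\|v_0+v_1\|}<\frac{1+\rho}{\|w'\|}\le\gamma.$$

*1 ⇒ 2.* This is a perceptron-type argument in the spirit of [12], included for completeness. Use orthonormal coordinates and scale the data so that $\|x_i\|_2\le1$. Then $\theta_{t+1}=\theta_t+\alpha_tg(\theta_t)$ with $\alpha_t\|g(\theta_t)\|^2\le1/c$. By Lemma 9, $\alpha_t$ is bounded below by a positive constant for either algorithm.

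Let $p_i\propto e^{-\langle x_i,\theta\rangle}$ be a probability vector, with entropy $H(p)$. Then

$$\langle g(\theta),\theta\rangle=H(p)-\ln\sum_ie^{-\langle x_i,\theta\rangle}\le\ln n+\gamma\|\theta\|.$$

With $B=\ln n+1/(2c)$, we get $\|\theta_{t+1}\|^2\le\|\theta_t\|^2+2\alpha_t(\gamma\|\theta_t\|+B)$. For $\theta_t\ne0$, this gives

$$\|\theta_{t+1}\|\le\|\theta_t\|+\alpha_t\big(\gamma+B/\|\theta_t\|\big).$$

Let $S_t=\sum_{j<t}\alpha_j$, and let $u^\star$ be the max-margin unit vector. We have $\langle u^\star,\theta_t\rangle\ge\gamma S_t-O(1)\to\infty$. The preceding inequality therefore yields $\|\theta_t\|\le(\gamma+o(1))S_t$. Hence $\theta_t/\|\theta_t\|\to u^\star$. ■

The remaining proofs perturb the triple of Lemma 4. The matrix $K$ has the simple eigenvalues $0,1,2$, and $K\mathbf 1=0$. Every triple with Gram matrix near $K$ can therefore be balanced, in a continuous way, with factors near $1$ and drift near $0$. By (F1), such a balanced extreme triple is a limit of balanced regular triples.

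These triples satisfy (C1), because $\det(K_{ij}-K_{2j})_{i,j\in\{0,1\}}=2$. In the coordinates $(\alpha,\beta)=(\langle r,v_0\rangle,\langle r,v_1\rangle)$ on $W$, condition (C2) says that $g_i-b\in C_i$, where

$$C_0=\{\alpha>0,\ \alpha+\beta>0\},\qquad C_1=\{\alpha<0<\beta\},\qquad C_2=\{\beta<0,\ \alpha+\beta<0\}.$$

For the triple of Lemma 4 and $\xi\in\mathbb R^d$, define

$$m(\xi)=\langle\xi,v_0+v_1\rangle+\max\{\langle\xi,v\rangle:(g_2,v)\text{ is a pair}\}.$$

By the last claim of Lemma 4, $m(\xi+\xi')=m(\xi)+\langle\xi',w\rangle$ whenever $\xi'\in V$.

**Lemma 11** *Replace the last pair of Lemma 4 by an extreme pair $(g_2+s\xi,v_2^s)$. As $s\downarrow0$, we have $v_2^s|_V\to v_2|_V$, and the Gram matrix tends to $K$. The triple can be balanced with factors $a_i\to1$ and drift $\lambda=s\,(m(\xi)/2+o(1))$.*

**Proof** By (F2), every limit point of $v_2^s$ forms a pair with $g_2$ and attains the maximum in $m(\xi)$. Lemma 4 then gives both limits. Multiplying $Ga=\lambda a$ on the left by $(1-\mu,\mu,1)$ gives

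$$s\,\langle\xi,a_0v_0+a_1v_1+a_2v_2^s\rangle=\lambda\big((1-\mu)a_0+\mu a_1+a_2\big),\tag{9}$$

and the formula for $\lambda$ follows. ■

**Proof of Theorem 5** *Step 1: the trajectory.* Choose $\xi\in V$ with $\langle\xi,w\rangle<0$. Lemma 11 and (F1) give balanced regular triples with $\lambda<0$, whose $g_i$ and Gram matrices are arbitrarily close to those of Lemma 4.

For such a triple, let $g^*$ minimize $N$ on $A$, and put $b=(g_0+g^*)/2$. A convex combination of the limiting $g_i$ is zero, so $g^*\to0$ as the perturbation shrinks. The coordinates of $g_0-b$, $g_1-b$ and $g_2-b$ therefore tend to

$$(\tfrac12,0),\qquad(-\tfrac12,1),\qquad(\mu-\tfrac32,-\mu).$$

These vectors lie in $C_0,C_1,C_2$ respectively, and they positively span $\mathbb R^2$. Fix a triple close enough that both properties hold, and apply Lemma 1.

For large $n$, the triangle with vertices $x+M_ir_i$ contains $g^*$ in its relative interior, because the $r_i$ positively span $W$ and $M_i\to\infty$. The vector $-w$ separates the data, and (2) gives $\gamma=N(g^*)$.

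On $\operatorname{span}A$, the functional $g\mapsto\gamma\langle g,w\rangle/\lambda$ equals $\gamma$ exactly on $A$. Since $A$ is at distance $\gamma$ from the origin, this functional has norm one. Extend it by Hahn–Banach to a unit vector $u^\star$. Then $\tilde\gamma(u^\star)=\gamma$.

By (4), $\theta_t=tw/(3c)+O(1)$. This proves the claim with $\kappa=|\lambda|/(3c\gamma)$. The data span a three-dimensional space, which gives the statement for $d=3$.

*Step 2: preparation for a curved norm.* Let $V$ be as in the definition of a curved norm. For data in $V$, the restrictions $\theta_t|_V$ are iterates of `SD-Polyak` in $V^*$. We may therefore assume that $d=3$. Let $U$ be the dense open set on which $N$ is $C^2$ with a Hessian of rank two. We may take it to be a cone.

Before perturbing $g_2$ by $s\xi$, move the first two pairs of Lemma 4 slightly, so that $g_0$, $g_1$ and $g_2:=-(1-\mu)g_0-\mu g_1$ all lie in $U$. This is a dense open condition on $(g_0,g_1)$. By (F1), (F2) and the last claim of Lemma 4, all $v_i$ can be kept close to their original values. After balancing, the drift is still $0$ and $w\ne0$. Identity (9) still applies, so Step 1 works for this triple and all small $s>0$.

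Let $B_i$ be the bilinear form $\frac1c\nabla^2\ln N(g_i)$ on $W=w^\perp$. We claim that, for small $s$:

- (a) $\det B_i<0$ for each $i$;
- (b) $B_0(g_0-b,g_0-b)<0$;
- (c) for some $r\in C_1$, the linear form $B_1(\cdot,r)$ takes both signs on $C_2$.

By continuity it suffices to check $s=0$, where $g_i\in W$ and $b=g_0/2$. We have $cB_i=\nabla^2N(g_i)/N(g_i)-v_iv_i^\top$, and $\nabla^2N(g_i)$ is positive semidefinite with kernel $\mathbb Rg_i$. Hence $cB_i(g_i,r)=-\langle r,v_i\rangle$. Also $B_i(r,r)>0$ whenever $r\ne0$ and $\langle r,v_i\rangle=0$. This proves (a) and (b).

For (c), take $r$ with coordinates $(-1,0)$. The form $B_1(\cdot,r)$ is nonzero and vanishes at $-g_1\in C_2$. It thus takes both signs on the open cone $C_2$. Now move $r$ slightly into $C_1$.

*Step 3: choosing the Hessians.* Fix such an $s>0$. The update $\theta\mapsto\theta+\frac1c\nabla\ln N(g(\theta))$ descends to the plane $\mathbb R^3/\mathbb Rw=W^*$, where our trajectory has period three. Its derivative at $\theta_i$ is

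$$D_i=I-B_iH_i,\qquad H_i=\nabla^2\ln f(\theta_i).$$

We show that $D_2D_1D_0$ can be made nilpotent by adding to each $H_i$ finitely many matrices $rr^\top$ with $r\in C_i$.

By (8), as $n\to\infty$ we have $H_0=m_0r_0r_0^\top+o(1)$ for a scalar $m_0>0$, with $r_0\to g_0-b$. By (b),

$$\det D_0=1-\operatorname{tr}(B_0H_0)+\det B_0\det H_0=1-m_0B_0(r_0,r_0)+o(1+m_0)>0.$$

Fix a large $n$. Add $\tau(rr^\top+r'r'^\top)$ to $H_0$, where $r,r'\in C_0$ are independent. By (a), $\det D_0\to-\infty$ as $\tau\to\infty$. Choose $\tau$ with $\det D_0=0$. If $D_0=0$, we are done. Otherwise write $D_0=y\ell^\top$ with nonzero $y\in W^*$ and $\ell\in W$.

Next, for a new $\tau>0$, add $\tau rr^\top$ to $H_1$ and $\tau r'r'^\top$ to $H_2$, where now $r\in C_1$ and $r'\in C_2$. The trace of $D_2D_1D_0$ is a quadratic polynomial in $\tau$, with leading coefficient

$$B_2(\ell,r')\,B_1(r',r)\,\langle r,y\rangle.$$

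The vectors $r$ satisfying (c) form an open set. Choose one for which $\langle r,y\rangle\ne0$ and $B_1(\cdot,r)$ is not proportional to the nonzero form $B_2(\ell,\cdot)$. The leading coefficient then takes both signs as $r'$ ranges over $C_2$. The trace therefore vanishes for some $(\tau,r')$ in the connected set $(0,\infty)\times C_2$. For this choice, $D_2D_1D_0$ has zero trace and zero determinant.

*Step 4: realizing the Hessians.* For each matrix $rr^\top$ to be added to $H_i$, add to $f$ the term

$$f(\theta_i)M^{-2}e^{-\langle b+Mr,\,\theta-\theta_i\rangle}.$$

It is a positive multiple of the loss of the data point $b+Mr\in A$. We adjust its coefficient by a factor $1+o(1)$ so that this multiple is rational.

Let $M\to\infty$. Since $r\in C_i$, the values and gradients of this term tend to zero at all three points $\theta_j$. Its Hessian tends to $f(\theta_i)rr^\top$ at $\theta_i$ and to zero at the other two points. Because $D\Phi_n(\pi_n)$ is invertible, an $o(1)$ change of $\pi_n$ restores $g(\theta_j)=g_j$ for all $j$.

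For large $M$, the return map thus has a derivative of spectral radius less than one. Clearing denominators shows that the new loss is proportional to $f_{\exp}$ for a dataset in $A$, whose convex hull still contains $g^*$. From every $\theta_0$ near $0$, the iterates converge geometrically to the cycle modulo $w$. The steps then converge geometrically to $v_0/c,v_1/c,v_2/c$ in turn, so $\theta_t=tw/(3c)+O(1)$ again. ■

**Proof of Theorem 6** Start from the triple of Lemma 4, and put $\omega=\|w|_V\|>0$. Choose $\xi_1\in V$ with $\langle\xi_1,w\rangle=1$. Since $d\ge4$, there is $\xi_0\notin V$. After adding a multiple of $\xi_1$, we may assume that $m(\xi_0)=0$.

For $\delta\in(0,1]$, apply Lemma 11 with $\xi=\xi_0+\delta\xi_1$. For small $s$, the balanced triple has drift $\lambda\in(0,\delta s)$, and its total displacement $w^s$ satisfies $\|w^s\|>\omega/2$.

The vectors $g_0,g_1,\xi$ are independent for every $\delta\in[0,1]$. Hence, for small $s$, the system

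$$\langle g_0,u\rangle=sa_0,\qquad\langle g_1,u\rangle=sa_1,\qquad\langle\xi,u\rangle=(1-\mu)a_0+\mu a_1+a_2$$

has a solution with $\|u\|<C$, where $C$ is independent of $\delta$ and $s$. This solution also satisfies $\langle g_2+s\xi,u\rangle=sa_2$. Thus $\langle\cdot,u\rangle=s$ on the affine hull $A$ of the balanced triple.

By (C1), there is $b\in A$ that takes the value $\lambda/3$ on each of the three balanced steps. In the balanced triple, the vectors in (C2) have coordinates

$$(1-\tfrac\lambda3,-\tfrac\lambda3),\qquad(-\tfrac\lambda3,1-\tfrac\lambda3),\qquad(\mu-1,-\mu)+o(1).$$

The first two are exact, because $G_{01}=G_{10}=0$. So (C2) holds for small $s$.

Fix such an $s$ and pass to a nearby balanced regular triple. The three gradients are independent and (C1) holds, so $u$ and $b$ can be adjusted continuously. All strict inequalities persist. For every $c<c_0:=\lambda/3$, Lemma 1 gives a dataset in $A$ with

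$$\lim_t\tilde\gamma(\theta_t)=\frac\lambda{\|w^s\|}<\frac{2\delta s}\omega,\qquad\gamma\ge\frac s{\|u\|}>\frac sC.$$

Choosing $\delta\le\epsilon\omega/(2C)$ completes the proof. ■

## Appendix D. Logistic Loss

For two data points and the exponential loss, $g(\theta)$ depends only on $y(\theta)=\langle x_1-x_2,\theta\rangle$. Where $N$ is differentiable at $g(\theta)$, the step $\theta_{t+1}-\theta_t$ is also a function $\Delta(y)$ of this variable.

**Lemma 12** *Let $x_1,x_2$ be independent, and let $\bar x$ be a convex combination of them. Let $I_0,I_1$ be compact intervals. Suppose that, for $f_{\exp}$ and every $y\in I_j$:*

- *$N$ is differentiable at the corresponding $g(\theta)$;*
- *the step $\Delta(y)$ moves $y$ into the interior of $I_{1-j}$;*
- *$\langle\bar x,\Delta(y)\rangle>0$.*

*Then, for every $\delta>0$, there is a nonempty open set of datasets and initializations, with data within $\delta$ of $(x_1,x_2)$, on which every step for either loss is within $\delta$ of the set $\Delta(I_0\cup I_1)$.*

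**Proof** Define $y$ and $\bar x$ by the same formulas for perturbed data. The logistic function $\ell(z)=\ln(1+e^{-z})$ satisfies $e^z\ell(z)\to1$ and $-e^z\ell'(z)\to1$ as $z\to\infty$. By (F2), steepest directions vary continuously at points of differentiability. The line-search step is the unique positive sign change of a function on $[0,1/c]$, so it is stable under uniformly small perturbations of that function.

By compactness, the step is therefore uniformly close to $\Delta(y)$ when $y\in I_0\cup I_1$, the data are close to the given ones, and both margins are large. Such a step moves $y$ into the other interval and increases $\langle\bar x,\theta\rangle$. While $y$ is bounded, both margins differ from $\langle\bar x,\theta\rangle$ by a bounded amount. The claim follows by induction from any $\theta_0$ for which $y(\theta_0)$ is interior to $I_0$ and $\langle\bar x,\theta_0\rangle$ is large. ■

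**Proof of Theorem 7** We give the construction for $\ell_p$. For Schatten norms, place the same vectors on the diagonal. In each case we replace $y$ by a convenient affine function of it.

*(a)* Let $q$ be the dual exponent, let $\mathbf 1=(1,\dots,1)$, and let $e=e_1-e_2$. For $|\tau|<1$,

$$v(\tau):=\nabla\ln N(\mathbf 1+\tau e)=\frac{\big((1+\tau)^{q-1},(1-\tau)^{q-1},1,\dots,1\big)}{\|\mathbf 1+\tau e\|_q^q}.$$

Thus $\langle e,v(\tau)\rangle=\kappa\tau+O(\tau^2)$, where $\kappa=2(q-1)/d$. Since $q\ne2$, strict Jensen's inequality shows that one of the vectors $\xi=\pm(e_1+e_2-2e_3)$ satisfies

$$\langle\xi,v(\tau)\rangle>0\qquad(0<|\tau|<1).\tag{10}$$

Take $x_1=\mathbf 1-\epsilon e$ and $x_2=\mathbf 1+Re$ with $R=\Lambda/\epsilon$. Put $y=\langle x_1-x_2,\theta\rangle+\ln(R/\epsilon)$. For the exponential loss, $g(\theta)=\mathbf 1+\tau e$ with

$$\tau=\frac{\epsilon(\exp(y)-1)}{1+\epsilon\exp(y)/R}.$$

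Let $\epsilon\to0$ with $y$ bounded. The weight of $x_2$ in the loss tends to zero, $\langle x_2,v\rangle$ stays bounded, and $\langle x_1,v\rangle\to1$. Hence $f(\theta+\sigma v)/f(\theta)\to\exp(-\sigma)$ uniformly on $[0,1/c]$. The step $\sigma$ therefore tends to a constant $\sigma_*$. This constant is $1/c$ for `SD-Polyak`, and the positive solution of $\exp(-\sigma)=1-c\sigma$ for `SD-LS`.

Choose $\Lambda$ so that $\Lambda\kappa\sigma_*=2\ln3$. The update of $y$ converges uniformly on compact sets to

$$y\mapsto y-2\ln3\,(\exp(y)-1),$$

which is the Ricker map [18] in logarithmic coordinates. It exchanges $\ln\frac12$ and $\ln\frac32$. The multiplier of this cycle is $(1-\ln3)(1-3\ln3)\in(0,1)$. There are consequently compact intervals around these two points, not containing $0$, each mapped into the interior of the other.

For a small fixed $\epsilon$, Lemma 12 applies with $\bar x=\mathbf 1$. By (10), there is $\delta_1>0$ such that, for all sufficiently small perturbations,

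$$\liminf_t\langle\xi,\theta_t\rangle/\|\theta_t\|\ge\delta_1.$$

By (2), the max-margin direction of the unperturbed data is $\mathbf 1/\|\mathbf 1\|$, on which $\xi$ vanishes. Strict convexity of the norm makes this direction unique and continuous in the data. For small perturbations, no limit point of $\theta_t/\|\theta_t\|$ is therefore optimal. Compactness gives $\limsup_t\tilde\gamma(\theta_t)<\gamma$.

*(b)* Take $x_{1,2}=\epsilon m\pm e$, with the following choices.

| | $m$ | $e$ | $u_+,\ u_-$ | $h$ |
|---|---|---|---|---|
| $p=\infty$ | $(a,a,\frac c{d-2},\dots,\frac c{d-2})$, where $0<2a<1-c$ | $\frac12(e_1-e_2)$ | $(\pm1,\mp1,1,\dots,1)$ | $e_3$ |
| $p=1$ | $(c,c,a,0,\dots,0)$, where $0<a<1$ | $e_1-e_2$ | $e_1,\ e_2$ | $e_1+e_2$ |

In both cases $\langle m,u_\pm\rangle=c$, $\langle e,u_\pm\rangle=\pm1$, and $\langle h,u_\pm\rangle=N(h)=1$.

Put $y=-\langle e,\theta\rangle/\epsilon$, so that $g(\theta)=\epsilon m+\tanh(\epsilon y)e$ for the exponential loss. When $y$ is near $\pm(1-c)$ and $\epsilon$ is small, the unique steepest direction is $u_\pm$. This also holds for matrices: the gradient is invertible when $p=\infty$, and its largest singular value is simple when $p=1$.

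For a step $\epsilon s\,u_\pm$ with $s$ bounded, equality in the Armijo condition reads

$$1-\epsilon^2\big(s(c+|y|)-s^2/2\big)=1-c\,\epsilon^2s(c+|y|)+O(\epsilon^4).$$

Hence $s\to2(1-c)(c+|y|)$ as $\epsilon\to0$. The limiting update reverses the sign of $y$ and sends $|y|$ to $2c(1-c)+(1-2c)|y|$. This is a contraction with fixed point $1-c$. So Lemma 12 applies with $\bar x=\epsilon m$, for a small fixed $\epsilon$.

We have $\tilde\gamma(\theta_t)\le\langle\bar x,\theta_t\rangle/\langle h,\theta_t\rangle$ for large $t$. The limit superior of the right-hand side is arbitrarily close to $\epsilon c$ when the perturbation is small. For the unperturbed data, the unit vector $\mathbf 1$ has margin $\epsilon(c+2a)$ when $p=\infty$, and $e_3$ has margin $\epsilon a$ when $p=1$. Choosing $a$ near the top of its range makes this margin arbitrarily close to $\epsilon$. Since $\gamma$ is continuous in the data, the claim follows. ■

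## Appendix E. Extension to Strongly Convex Functions

In a Euclidean norm, the Polyak step size with $c\ge1/2$ converges linearly on smooth strongly convex functions [13, 16]. This property also characterizes Euclidean norms.

**Theorem 13** *Let the norm be non-Euclidean and let $c>1/4$. There is a strongly convex function $f$ on $\mathbb R^d$, with Lipschitz gradient and $\min f=f(0)=0$, together with $\theta_0\ne0$ and $\epsilon>0$, such that `SD-Polyak` satisfies $\theta_{3m}=(1+\epsilon)^m\theta_0$ for all $m\ge0$.*

**Proof** As in Step 1 of the proof of Theorem 5, take a balanced regular triple with $G$ close to $K$ and with small drift $\lambda<0$. Let $G^-$ be the strictly lower triangular part of $G$. Consider the eigenvalue near zero of

$$G+\epsilon(G^-+2cI).$$

At $(G,\epsilon)=(K,0)$, the left and right null vectors are $(1-\mu,\mu,1)$ and $\mathbf 1$. The derivative of the eigenvalue in $\epsilon$ is therefore $(4c-1)/2>0$. Since $\lambda<0$, the eigenvalue vanishes at some small $\epsilon>0$, with an eigenvector near $\mathbf 1$. After rescaling the pairs by this eigenvector, we have

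$$\langle g_i,w\rangle+\epsilon\big(\langle g_i,z_i\rangle+2c\big)=0\qquad(i=0,1,2).$$

Put $\theta_i=(w/\epsilon+z_i)/c$ for $0\le i\le3$. Then, for $i\le2$,

$$\langle g_i,\theta_i\rangle=-2,\qquad\theta_{i+1}=\theta_i+v_i/c,\qquad\theta_3=(1+\epsilon)\theta_0.$$

For distinct $i,j\le2$, set

$$\beta_{ij}=\frac{|\langle g_i,\theta_j\rangle|}2=\Big|1-\frac{\langle g_i,z_j-z_i\rangle}{2c}\Big|.$$

As $G\to K$, the number $\langle g_i,z_j-z_i\rangle$ tends to $0$ for $(i,j)=(1,0)$, to $\mu$ for $(i,j)=(2,1)$, and to $1$ otherwise. Thus $\beta_{10}\to1$, and the other five limits are less than one because $c>1/4$. Take $\tau_0=\tau_2=1$, and take $\tau_1<1$ larger than these five limits. For $G$ close enough to $K$, we have $\tau_i\beta_{ij}<\tau_j$ for all $i\ne j$.

For $\delta>0$, define the positive definite quadratic forms

$$q_i(\theta)=\tfrac14\tau_i^2\langle g_i,\theta\rangle^2+\delta\operatorname{dist}_2(\theta,\mathbb R\theta_i)^2.$$

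They satisfy $q_i(\theta_i)=\tau_i^2$ and $-\nabla\ln q_i(\theta_i)=g_i$. For small $\delta$, we also have $q_j(\theta_j)>q_i(\theta_j)$ whenever $i\ne j$.

Let $\omega_0,\omega_1,\omega_2$ be independent random variables of mean one, with a smooth density supported in a sufficiently short interval around $1$. Put

$$f(\theta)=\mathbb E\max_i\omega_iq_i(\theta).$$

Then $f$ is strongly convex and homogeneous of degree two, and it equals $q_i$ near $\theta_i$. The change of variables $s_i=\omega_iq_i(\theta)$ shows that $f$ is smooth away from the origin. Its Hessian is homogeneous of degree zero and hence bounded, so $\nabla f$ is Lipschitz.

By (3), `SD-Polyak` maps $\theta_i$ to $\theta_{i+1}$ for $i=0,1,2$. Its update commutes with positive scalings of $\theta$, because $f$ is homogeneous. Therefore $\theta_{3m}=(1+\epsilon)^m\theta_0$. ■
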